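# Non-maximizing policies that keep multi-criterion totals in a corridor, up to a nearly optimal factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with $d$ evaluation metrics can be asked to bring their expected totals into a given aspiration set instead of maximizing anything. This can be done in time polynomial in $d$, but it says little about the episode that actually occurs. The known general methods for controlling the realized totals of signed metrics take time exponential in $d$.

We consider known finite acyclic Markov Decision Processes in which some policy fulfills the aspiration in expectation and surely keeps the running totals in a *corridor*, a norm ball around a given schedule. For boxes and every fixed $\eta>0$, we give a randomized algorithm that is polynomial in the input size and $1/\delta$ and succeeds with probability $1-\delta$. Its policy fulfills the aspiration exactly in expectation and, with probability $1-\delta$, stays in the corridor widened by $O(d^{1/2+\eta})$. This factor depends on neither the horizon nor the number of states. The factor $d^{1/2-\eta}$ is unattainable in polynomial time unless $\mathsf{NP}=\mathsf{RP}$. For any efficiently computable norm, given with a suitable enclosing ellipsoid, the threshold is its vector balancing constant up to $d^{\pm\eta}$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The agent displaces its target once by Gaussian noise, which makes the planning problem accessible to low-degree polynomials.

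## 1 Introduction

Many tasks ask an agent to keep several quantities near prescribed levels. A warehouse should neither run empty nor overflow, and a battery should be neither drained nor overcharged. Dima, Fischer, Heitzig and Oliver [9] formalize non-maximizing tasks as *aspirations*: the expected total of $d$ evaluation metrics must lie in a given convex set. They stress that the computation should be polynomial in $d$.

An expectation can be correct while every episode misses the target. The same authors therefore suggest controlling further properties of the total, such as its variance, and propose action-selection heuristics for this purpose [9, Sect. 6.1]. This leaves a basic question open: how closely can a polynomial-time agent control the totals that it actually receives?

In this work, we answer the question for running totals, up to factors $d^{\eta}$ for arbitrarily small $\eta>0$. Suppose that some policy fulfills the aspiration and surely keeps the running total within a norm ball $K$ around a given schedule. We ask by what factor $K$ must be widened before a policy that stays inside with high probability can be found in polynomial time. For the $\ell_p$ ball the answer is
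$$d^{\max(1/2,\,1/p)\pm\eta},$$
assuming $\mathsf{NP}\ne\mathsf{RP}$. For a general norm, under the assumptions of Theorems 1 and 2, it is the *vector balancing constant* of $K$. This is the least $b$ such that any finite family of vectors in $K$ has a signed sum in $bK$. Thus long horizons, random transitions and delayed consequences of actions do not worsen the exponent.

The closest planning results are those of McMahan and Zhu [19] and McMahan [18] on constraints that hold at all times, and of Peng, Tian and Fain [20] on nonlinear utilities of the realized total. They reach arbitrarily small error by discretizing $d$-dimensional totals or budgets, so they are polynomial only for fixed $d$. We know of no earlier polynomial-time guarantee for signed metrics in general environments whose factor depends only on $d$.

For *nonnegative* costs in deterministic environments, polylogarithmic factors are possible in quasi-polynomial time [15] and are nearly optimal [5]. Arbitrarily small powers of the input size are possible in polynomial time [3]. Our lower bounds show that signed metrics behave differently. Hardness for signed *final* totals was known [17], but our instances must also keep every running total small.

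Our approach is to add one Gaussian vector to the running total and to let the agent act on the sum. For every policy that keeps the corridor, the joint law of the state, the action and this sum is close to a Gaussian times a low-degree polynomial. One linear program searches over all such laws. The agent never rounds the sum to a coarse grid, so the displacement is paid for once rather than at every step.

Several ingredients have precedents. Liu, Sah and Sawhney [16], following [2], balance vectors by a walk that starts at a Gaussian point and preserves its law. We use the same starting device, with laws that depend on the state and must be computed. Recovering a policy from its marginals goes back to [8], and searching for approximate marginals in a feature space to [1]. Lemma 1 uses the Hermite estimate familiar from Gaussian mixtures [21]. Exactness is obtained through a Bernoulli factory [12], in the spirit of [11]. The lower bounds use Hadamard matrices, as in hardness proofs for discrepancy [6], and Banaszczyk's volume argument [4, 7].

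## 2 Preliminaries

*Environment.* An environment is a finite acyclic Markov Decision Process with initial state $s_0$ and known rational transition probabilities $\mathcal T(s,a)(s')$. By adding time to the state and padding short episodes, we may assume that the states form layers $0,\dots,H$, with $H\ge1$ and only $s_0$ in layer 0. Terminal states get one dummy action. We write $e=(s,a)$ for a state–action pair, $e_t$ for the pair used at time $t$, and $n\ge H+1$ for the number of pairs.

*Policy, occupancy.* A policy may randomize and remember the whole history. Its *occupancy* $x(e)$ is the probability of using $e$. It satisfies
$$x\ge0,\qquad \sum_a x(s,a)=\mathbb 1(s=s_0)+\sum_e\mathcal T(e)(s)\,x(e).\tag{1}$$

*Delta, Total, aspiration.* As in [9], a transition yields a *Delta* $f(s,a,s')\in\mathbb Q^d$, whose entries may have either sign. The *Total* $\tau$ is the sum of the Deltas. An *aspiration* is a polytope $\mathcal E$ given by rational inequalities, and a policy *fulfills* it if $\mathbb E\tau\in\mathcal E$. Since $\mathbb E\tau$ is linear in $x$, this condition and (1) define a polytope $\mathcal X$ of occupancies. Further linear constraints may be added to $\mathcal X$ without changing any proof.

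*Gaussians.* We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $\gamma$ for the standard Gaussian density on $\mathbb R^d$, and $Z$ for a vector with that density. The Hermite polynomials $h_\alpha$, $\alpha\in\mathbb N^d$, are orthonormal in $L^2(\gamma)$, with $h_0=1$ and
$$\frac{\gamma(y-u)}{\gamma(y)}=\sum_\alpha\frac{u^\alpha}{\sqrt{\alpha!}}\,h_\alpha(y),\qquad \sum_{\deg\alpha=j}\frac{u^{2\alpha}}{\alpha!}=\frac{|u|^{2j}}{j!}.\tag{2}$$
For functions, $\|\cdot\|_1$ is the $L^1$ norm under Lebesgue measure. Positive and negative parts are $t^\pm=\max(\pm t,0)$.

## 3 Keeping corridors

*Schedules, corridors.* A *schedule* assigns to each state $s$ the amount $\mu(s)\in\mathbb Q^d$ that should have been received on reaching it, with $\mu(s_0)=0$. The *deviation* $z_t$ is the sum of the first $t$ Deltas minus $\mu(s_t)$. It starts at 0 and has increments
$$v(s,a,s')=f(s,a,s')+\mu(s)-\mu(s').$$
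The proofs use no relation between $v$ and the metrics that define $\mathcal X$.

Let $K$ be the unit ball of a norm $\|\cdot\|$ that can be evaluated in polynomial time. An instance is *feasible* if some policy fulfills the aspiration and has $z_t\in K$ for all $t$ almost surely. An episode has *widening* $w$ if $z_t\in wK$ for all $t$.

Memory is needed even for $d=1$. Suppose that in each of $m$ rounds a coin adds $\pm1$, the state forgets the outcome, and the agent then adds $\pm1$. An agent with memory cancels every coin. Any mixture of memoryless policies acts independently of the coins, so its Total has variance at least $m$.

*The width of a norm.* For an invertible matrix $L$ with $K\subseteq LB$, put
$$\lambda_L=\big(\mathbb E\|LZ\|^2\big)^{1/2},\qquad \lambda(K)=\inf_L\lambda_L .$$
Since $\|LZ\|\ge|Z|$, we have $\lambda(K)\ge\sqrt d$. John's theorem gives $\lambda(K)\le d$.

**Theorem 1.** *There is a randomized algorithm that takes a feasible instance, a matrix $L$ with $K\subseteq LB$, and numbers $\kappa>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, it returns a policy that*

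1. *fulfills the aspiration exactly, and*
2. *has widening $1+3\kappa\lambda_L$ with probability at least $1-\delta$.*

*The planning time, and the expected time per action of this policy, are polynomial in the input size, $1/\delta$ and $(d+1)^k$. Here $k=O\big((1+\kappa^{-2})\log(n/\delta)\big)$ in general, and $k=O\big(1+\log(n/\delta)/\log\kappa\big)$ if $\kappa\ge20$.*

We prove this in Sections 4 and 5.

**Corollary 1.** *Fix $\eta\in(0,1]$. On feasible instances, the guarantees of Theorem 1 hold with*

- *(a) widening $O(d^\eta\lambda_L)$, in time polynomial in the input size and $1/\delta$;*
- *(b) widening $O(d^{\max(1/2,1/p)+\eta})$ for the $\ell_p$ ball, in such time;*
- *(c) any widening $w\ge2$ for the box, in such time multiplied by*
$$\exp\Big(O\big((1+w^{-2}d\log 2d)\,\log(2d)\,\log(n/\delta)\big)\Big).$$

*Proof.* For (a), take $\kappa=20d^\eta$. Then $(d+1)^k\le(d+1)^{O(1)}(n/\delta)^{O(1/\eta)}$.

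For (b), if $p\le2$ then $L=I$ gives $\lambda_L\le d^{1/p}$. If $p\ge2$ then $L=d^{1/2-1/p}I$ gives $\lambda_L^2\le d\,\mathbb E\|Z\|_\infty^2=O(d\log2d)$. Now apply (a) with $\eta/2$.

For (c), take $\kappa=(w-1)/(3\lambda_L)$. ∎

*The scheme.* After a linear change of coordinates, the agent follows Algorithm 1. It memorizes one vector, namely its deviation from a randomly displaced schedule. Section 4.3 adds a rarely used fallback that makes the expected Total exact.

> **Algorithm 1.** Acting on a blurred deviation.
>
> **Require:** a polynomial $P_e$ on $\mathbb R^d$ for each pair $e$, and $\zeta>0$.
>
> 1. Draw $Z$, and set $y\gets Z$ and $s\gets s_0$.
> 2. Choose $a$ with probability proportional to $P_{s,a}(y)^++\zeta$. If $s$ is terminal, stop.
> 3. Observe $s'$, set $y\gets y+v(s,a,s')$ and $s\gets s'$, and return to step 2.

## 4 Propagating blurred deviations

Fix $r>0$, $\zeta\in(0,1)$ and an integer $k$ such that
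$$k\ge r^2,\qquad (3r^2/k)^{k/2}\le\zeta.\tag{3}$$
A policy has *radius* $r$ if $|z_t|\le r$ for all $t$ almost surely.

For a family $\ell=(\ell_e)$ of integrable functions on $\mathbb R^d$, define the *inflows* $I_{s_0}\ell=\gamma$ and
$$(I_s\ell)(y)=\sum_e\mathcal T(e)(s)\,\ell_e\big(y-v(e,s)\big)\qquad(s\ne s_0).$$
Translations preserve the $L^1$ norm and transition probabilities sum to one. Hence for any two families and $t\ge1$,
$$\sum_{s\text{ in layer }t}\|I_s\ell-I_s\ell'\|_1\le\sum_{e\text{ in layer }t-1}\|\ell_e-\ell'_e\|_1.\tag{4}$$
The *defect* of $\ell$ measures its failure to be a nonnegative flow:
$$D(\ell)=\sum_s\Big\|\sum_a\ell_{s,a}-I_s\ell\Big\|_1+2\sum_e\|\ell_e^-\|_1.$$

### 4.1 From policies to polynomials

Run a policy $\pi$ and draw $Z$ independently of the run. For a pair $e$ in layer $t$, the density of $z_t+Z$ on the event $e_t=e$ is
$$q_e(y)=\mathbb E_\pi\big[\mathbb 1(e_t=e)\,\gamma(y-z_t)\big].$$
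The next state is drawn from $\mathcal T(e_t)$ whatever the history, so $\sum_a q_{s,a}=I_sq$. Thus $D(q)=0$.

We truncate (2) by setting
$$c_{e,\alpha}=\mathbb E_\pi\Big[\mathbb 1(e_t=e)\frac{z_t^\alpha}{\sqrt{\alpha!}}\Big],\qquad P_e=\sum_{\deg\alpha\le k}c_{e,\alpha}h_\alpha,\qquad \ell_e=\gamma P_e.\tag{5}$$

**Lemma 1.** *If $\pi$ has radius $r$ and occupancy $x$, then $c_{e,0}=x(e)$, $|c_{e,\alpha}|\le2^k$, and*
$$\sum_e\|\ell_e-q_e\|_1\le n\zeta,\qquad D(\ell)\le4n\zeta.$$

*Proof.* The first claim is immediate. By (2), $|c_{e,\alpha}|\le\exp(r^2/2)\le2^k$.

For $|u|\le r$, the terms of degree above $k$ in (2) have squared $L^2(\gamma)$ norm at most
$$\sum_{j>k}\frac{r^{2j}}{j!}\le\Big(\frac{r^2}{k}\Big)^k\sum_{j\ge0}\frac{k^j}{j!}\le\Big(\frac{3r^2}{k}\Big)^k\le\zeta^2.$$
Their $L^1(\gamma)$ norm is therefore at most $\zeta$. Averaging gives $\|\ell_e-q_e\|_1\le x(e)\zeta$, and summing gives the first displayed bound.

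Now compare $D(\ell)$ with $D(q)=0$. The outflows change by at most $n\zeta$ in total, and so do the inflows, by (4). The negative parts contribute at most $2n\zeta$. ∎

### 4.2 From polynomials to actions

Now let the $P_e$ be arbitrary polynomials, and put $\ell_e=\gamma P_e$. Let $p_e$ be the density of $z_t+Z$ on the event $e_t=e$ under Algorithm 1. Here $z_t$ and $Z$ are in general dependent.

**Lemma 2.** $\sum_e\|p_e-\ell_e\|_1\le n\big(D(\ell)+2n\zeta\big)$.

*Proof.* Fix $s$ and put $w_a=\ell_{s,a}^++\zeta\gamma$. The algorithm gives $p_{s,a}=(I_sp)\,w_a/\sum_bw_b$. Since $w_a-\ell_{s,a}=\ell_{s,a}^-+\zeta\gamma$, we have pointwise
$$\begin{aligned}
\sum_a|p_{s,a}-\ell_{s,a}|
&\le\Big|I_sp-\sum_aw_a\Big|+\sum_a(w_a-\ell_{s,a})\\
&\le|I_sp-I_s\ell|+\Big|I_s\ell-\sum_a\ell_{s,a}\Big|+2\sum_a(\ell_{s,a}^-+\zeta\gamma).
\end{aligned}$$
Integrate and sum over the states of one layer. The first term vanishes in layer 0, and otherwise (4) bounds it by the error of the preceding layer. By induction, the error in any layer is at most $D(\ell)+2n\zeta$. There are at most $n$ layers. ∎

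### 4.3 Restoring exact expectations

We use the following theorem of Huber [12]. Given $C\ge1$, $\epsilon\in(0,1)$ and a coin of unknown bias $p$ with $Cp\le1-\epsilon$, one can produce a flip of bias exactly $Cp$ from $O(C/\epsilon)$ flips in expectation.

**Lemma 3.** *Let $x$ satisfy (1), let $\epsilon\in(0,1/3)$, and let $\pi$ have occupancy $x'$ with $\sum_e|x'(e)-x(e)|\le\epsilon^2/(2n)$. There is a policy with occupancy exactly $x$ that follows $\pi$ throughout the episode with probability at least $1-3\epsilon$. Each action needs $O(n/\epsilon^3)$ simulated episodes of $\pi$ in expectation.*

*Proof.* Call $e$ *light* if $x(e)<\epsilon/n$. With probability $\epsilon$, start in fallback mode. Otherwise follow $\pi$ until it proposes a light pair, and then enter fallback mode permanently, before acting. The probability of ever entering fallback mode is at most $\epsilon+\sum_{e\text{ light}}x'(e)\le3\epsilon$.

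Let $x''(e)$ be the probability of using $e$ outside fallback mode. It vanishes on light pairs. On the other pairs,
$$x''(e)\le(1-\epsilon)x'(e)\le(1-\epsilon)(1+\epsilon/2)x(e)\le(1-\epsilon/2)x(e).$$
In fallback mode, choose $a$ with probability proportional to $x(s,a)-x''(s,a)$.

Suppose that the occupancy equals $x$ in all layers before that of $s$. By (1), the state $s$ is reached with probability $\sum_ax(s,a)$. The agent therefore acts at $s$ in fallback mode with probability $\sum_a(x-x'')(s,a)$. So $(s,a)$ is used with total probability $x(s,a)$, which completes the induction.

To sample the fallback action, propose $a$ with probability proportional to $x(s,a)$, reject it with probability $x''(s,a)/x(s,a)$, and repeat until acceptance. This takes at most $2/\epsilon$ proposals in expectation. Light pairs are always accepted. For any other pair $e$, a fresh simulation stopped on entering fallback mode is a coin of bias $x''(e)$. Huber's theorem, with $C=1/x(e)\le n/\epsilon$ and slack $\epsilon/2$, supplies the rejection coin. ∎

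## 5 Determining appropriate polynomials

Let $F(e,y)\in[0,1]$ be a measurable loss that we can evaluate. Given $\delta\in(0,1)$, put
$$\zeta=\frac{\delta^2}{600\,n^5},\tag{6}$$
and let $k$ satisfy (3).

Our variables are the $Q\le n(d+1)^k$ coefficients $c_{e,\alpha}$ with $\deg\alpha\le k$. They define $P_e$ and $\ell_e$ as in (5). Write $D(c)$ for the defect and
$$J(c)=\sum_e\int F(e,y)\,\ell_e(y)\,dy.$$

We estimate all integrals by importance sampling. Let $\nu$ be the uniform mixture of $\gamma$ and the at most $n^2$ translates $\gamma(\cdot-v(e,s))$. Draw $m$ independent points from $\nu$. Replace each integral $\int g$ in $J$ and $D$ by the sample mean of $g/\nu$, and call the results $\hat J$ and $\hat D$. Then solve
$$\text{minimize }\hat J(c)\quad\text{subject to}\quad\hat D(c)\le5n\zeta,\quad(c_{e,0})_e\in\mathcal X,\quad c\in[-2^k,2^k]^Q.\tag{7}$$
With auxiliary variables for absolute values and negative parts, this is a linear program.

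**Lemma 4.** *If $m\ge\big(23n^22^k(Q+1)/(\zeta\delta)\big)^2$, then with probability at least $1-\delta$, both $|\hat J-J|$ and $|\hat D-D|$ are at most $\zeta$ on all of $[-2^k,2^k]^Q$.*

*Proof.* Counting the negative parts twice, $J$ and $D$ together consist of at most $4n$ integrals. Each equals $\mathbb E_{y\sim\nu}\,\psi\big(a(y)\cdot(c,1)\big)$, where $\psi$ is the identity, the absolute value or the negative part.

Each entry of $a(y)$ is bounded in absolute value by some $|h_\alpha(y-u)|\,\gamma(y-u)/\nu(y)$, where $\gamma(\cdot-u)$ is a component of $\nu$. Since $\gamma(\cdot-u)\le2n^2\nu$, its second moment under $\nu$ is at most $2n^2$. Thus $\mathbb E|a|^2\le2n^2(Q+1)$. Also $|(c,1)|\le2^k\sqrt{Q+1}$.

Each $\psi$ is 1-Lipschitz and vanishes at 0. By symmetrization and the contraction inequality [14, Lemma 6.3 and Theorem 4.12], the expected supremum over $c$ of the error in one integral is at most
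$$4\cdot2^k\sqrt{Q+1}\,\sqrt{\mathbb E|a|^2/m}\le\frac{4\sqrt2\,n\,2^k(Q+1)}{\sqrt m}.$$
The sum over all integrals is at most $\zeta\delta$. Apply Markov's inequality. ∎

The next proposition needs no convexity of the loss.

**Proposition 1.** *Suppose that some policy of radius $r$ fulfills the aspiration. With probability at least $1-\delta$, the construction yields a policy $\hat\pi$ that draws $Z$ at the start, fulfills the aspiration exactly, and satisfies*
$$\mathbb E_{\hat\pi}\sum_{t=0}^HF(e_t,z_t+Z)\le\mathbb E_\pi\sum_{t=0}^HF(e_t,z_t+Z)+\delta$$
*for every policy $\pi$ of radius $r$ that fulfills the aspiration. On the right, $Z$ is independent of the episode. The planning time, including the number of evaluations of $F$, and the expected time per action are polynomial in the input size, $1/\delta$ and $(d+1)^k$.*

*Proof.* Assume the event of Lemma 4, and let $V$ be the expected loss of $\pi$ on the right. By Lemma 1, the coefficients of $\pi$ are feasible for (7) and have $J\le V+n\zeta$. So an optimal solution $c$ exists, and
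$$J(c)\le V+(n+2)\zeta,\qquad D(c)\le6n\zeta.$$

Run Algorithm 1 with these coefficients. Lemma 2 gives $\sum_e\|p_e-\ell_e\|_1\le8n^2\zeta$. Its expected loss is therefore at most $V+(8n^2+n+2)\zeta\le V+\delta/2$.

Since $\int\ell_e=c_{e,0}$, its occupancy is within $8n^2\zeta$ of $x=(c_{e,0})_e\in\mathcal X$ in $\ell_1$ distance. Put $\epsilon=\delta/(6n)$. By (6), $8n^2\zeta\le\epsilon^2/(2n)$, so Lemma 3 gives a policy $\hat\pi$ with occupancy exactly $x$. The fallback adds at most $3\epsilon n=\delta/2$ to the expected loss.

The time bounds follow from Lemmas 3 and 4, since $2^k\le(d+1)^k$. ∎

*Proof of Theorem 1.* We apply Proposition 1 with $\delta/2$ in place of $\delta$. Let $\zeta$ be the corresponding value of (6), and put
$$\Lambda=\ln(1/\zeta)\ge3,\qquad\sigma=\frac{\kappa}{2\sqrt\Lambda},\qquad\lambda=\lambda_L.$$
Use the coordinates $L^{-1}z/\sigma$. A policy that keeps the corridor then has radius $r=1/\sigma$. In the original coordinates, the blur is $W=\sigma LZ$.

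The Lipschitz constant of $y\mapsto\|Ly\|$ is at most $\lambda$. Indeed, this function is a supremum of functions $|u\cdot y|$, and each such $u$ has $|u|^2=\mathbb E(u\cdot Z)^2\le\lambda^2$. Its mean is also at most $\lambda$. Since $1+\sqrt{2\Lambda}\le2\sqrt\Lambda$, Gaussian concentration gives
$$\Pr(\|W\|>\kappa\lambda)\le\exp(-\Lambda)=\zeta.$$

In the original coordinates, let $F$ be 0 for $\|y\|\le1+\kappa\lambda$, let it be 1 for $\|y\|\ge1+2\kappa\lambda$, and interpolate linearly in $\|y\|$. A policy that keeps the corridor has expected loss at most $n\zeta$. Hence, under $\hat\pi$ and outside an event of probability $n\zeta+\delta/2+\zeta\le\delta$,
$$\|z_t\|\le\|z_t+W\|+\|W\|\le1+3\kappa\lambda\qquad\text{for all }t.$$

It remains to satisfy (3) with $r^2=4\Lambda/\kappa^2$. The choice $k=\lceil9r^2+2\Lambda\rceil$ always works. If $\kappa\ge20$, then $k=\lceil2\Lambda/\ln\kappa\rceil$ works, because $3r^2/k\le6\ln\kappa/\kappa^2\le1/\kappa$. ∎

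*Precision.* We have described the algorithm with real arithmetic. Outside a negligible Gaussian tail, all functions evaluated in the proof of Theorem 1 have Lipschitz constants of bit length polynomial in the stated running time. For the action probabilities this is ensured by the added $\zeta$. Polynomially many bits therefore make the rounding errors negligible compared with $\zeta$. The constraints of $\mathcal X$ are imposed exactly, and Lemma 3 is applied to the policy as implemented, so fulfillment remains exact.

## 6 Limits on the widening factor

All lower bounds use one deterministic environment, with one state per layer, three actions, the zero schedule and a vacuous aspiration.

Let $\varphi$ be a 3-CNF formula with $N$ clauses. Let $G_1,\dots,G_M:\mathbb R^N\to\mathbb R^d$ be rational linear maps that send $[-3,3]^N$ into $K$. The episode has $M$ rounds, and round $j$ has two parts.

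1. For each variable, the agent chooses a truth value. The Delta is $G_ju$, where $u_i$ counts the literals of clause $i$ that this choice makes true.
2. For each clause $i$, the agent chooses $b\in\{1,2,3\}$. The Delta is $-b$ times the $i$-th column of $G_j$.

**Lemma 5.** *If $\varphi$ is satisfiable, the instance is feasible. Every episode has Total $\sum_jG_j\xi_j$, where $\xi_j\in\{-3,\dots,3\}^N$ is nonzero at every clause violated by the assignment of round $j$.*

*Proof.* Entry $i$ of $\xi_j$ is the number of true literals in clause $i$ minus the chosen $b$. This is negative if the clause is violated. With a satisfying assignment, the agent can cancel every entry. Each round then sums to zero, and the running total within round $j$ lies in $G_j[0,3]^N\subseteq K$. ∎

For general norms we use the results of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [7]. They show that $\lambda(K)$, the vector balancing constant of $K$, and the volume bound
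$$\sup_{m\le d}\ \sup_{u_1,\dots,u_m\in K}\operatorname{vol}_m\Big\{y\in\mathbb R^m:\sum_iy_iu_i\in K\Big\}^{-1/m}\tag{8}$$
agree within a factor $O(\log^4 2d)$.

An algorithm *attains* widening $w$ in a given time if, on feasible instances, planning and executing one episode within that time produces widening $w$ with probability at least $1/2$. The randomized Exponential Time Hypothesis (ETH) implies that 3-SAT with $N$ clauses has no randomized $2^{o(N)}$-time algorithm [13].

**Theorem 2.** *Fix $\eta\in(0,1/2)$. The following hold even for deterministic environments.*

- *(a) For fixed $p\in[1,\infty]$, widening $d^{\max(1/2,1/p)-\eta}$ for the $\ell_p$ ball is not attainable in polynomial time, unless $\mathsf{NP}=\mathsf{RP}$.*
- *(b) For fixed $\beta\in[0,1/2)$, widening $d^\beta$ for the box is not attainable in time $\exp(d^{1-2\beta-\eta})$ times a polynomial, unless the randomized ETH fails.*
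- *(c) Let $K_d\subset\mathbb R^d$, $d\ge1$, be unit balls of polynomial-time computable norms with $2^{-\mathrm{poly}(d)}B\subseteq K_d\subseteq2^{\mathrm{poly}(d)}B$. Widening $d^{-\eta}\lambda(K_d)$ is not attainable in polynomial time, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*Proof.* (a) Let $M$ be the least power of two with $M^\eta>4N^2$, and put $d=NM$.

For $p\ge2$, let $g_1,\dots,g_M\in\{\pm1\}^M$ be the rows of a Hadamard matrix, and set $G_ju=u\otimes g_j/\lceil3d^{1/p}\rceil$. These maps send $[-3,3]^N$ into $K$. Suppose that every round violates at least $\theta N$ clauses. The $g_j$ are orthogonal, so
$$\|\tau\|_p\ge d^{1/p-1/2}|\tau|\ge\frac1{4\sqrt d}\Big(M\sum_j|\xi_j|^2\Big)^{1/2}\ge\frac{\sqrt{\theta M}}4.\tag{9}$$
If no round satisfies $\varphi$, we can take $\theta=1/N$. This gives $\|\tau\|_p\ge\sqrt d/(4N)>d^{1/2-\eta}$.

For $p\le2$, let $G_j$ place $u/(3N)$ in the $j$-th block of $N$ coordinates. If no round satisfies $\varphi$, then
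$$\|\tau\|_p\ge M^{1/p}/(3N)\ge d^{1/p}/(3N^2)>d^{1/p-\eta}.$$

In both cases, an episode with the stated widening contains a satisfying assignment. Running the algorithm and checking its $M$ assignments puts 3-SAT in $\mathsf{RP}$.

(b) Dinur's PCP theorem [10] transforms, in polynomial time, a formula with $N_0$ clauses into one with $N\le N_0\operatorname{polylog}N_0$ clauses. Satisfiability is preserved. In the unsatisfiable case, every assignment violates at least $\theta N$ clauses, for an absolute constant $\theta>0$.

Use the Hadamard construction with $p=\infty$, taking the least power of two $M$ such that $\sqrt{\theta M}/4>(NM)^\beta$. Then $d=O(N^{1/(1-2\beta)})$. By (9), an episode with widening $d^\beta$ certifies satisfiability. The assumed running time is $\exp(N^{1-\Omega(1)})=2^{o(N_0)}$.

(c) Put $d=\lceil N^{3/\eta}\rceil$, with $N$ large. Choose $u_1,\dots,u_m\in K_d$ such that the set $Y$ in (8) satisfies
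$$\omega:=\operatorname{vol}_m(Y)^{-1/m}\ge\lambda(K_d)/O(\log^42d).$$
The set $Y$ contains the unit $\ell_1$ ball, so $m\ge\omega$. Since $\lambda(K_d)\ge\sqrt d$, this gives $m\ge N$. Partition $\{1,\dots,m\}$ into $M$ blocks with sizes between $N$ and $2N$.

Draw $a_1,\dots,a_m$ independently and uniformly from $[-1,1]^N$, and set
$$G_j\xi=\frac1{6N^2}\sum_{i\text{ in block }j}(a_i\cdot\xi)\,u_i.$$
By the triangle inequality, $G_j$ sends $[-3,3]^N$ into $K_d$.

Fix nonzero integer vectors $\xi_1,\dots,\xi_M$. The $m$ numbers $a_i\cdot\xi_j$, with $i$ in block $j$, are independent and have densities at most $1/2$. Hence
$$\Pr\Big(\Big\|\sum_jG_j\xi_j\Big\|\le t\Big)\le2^{-m}(6N^2t)^m\operatorname{vol}_m(Y)=(3N^2t/\omega)^m.$$
At most $7^{NM}\le7^m$ tuples occur in Lemma 5. By a union bound, some choice of the $a_i$ makes the norm exceed $\omega/(22N^2)$ whenever all $\xi_j$ are nonzero.

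Halve these maps and round their entries so that each changes by at most $1/(2M)$ in norm on $[-3,3]^N$. Polynomially many bits suffice. The maps still send the cube into $K_d$, and every episode without a satisfying assignment has
$$\|\tau\|>\frac{\omega}{44N^2}-\frac12>d^{-\eta}\lambda(K_d),$$
where the last step uses $N^2\le d^{2\eta/3}$.

The maps depend only on $N$, so they can be given as advice. We obtain a randomized polynomial-time algorithm with advice for 3-SAT, which implies $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

Parts (a) and (c) match the polynomial-time bounds of Corollary 1, the latter when $\lambda_L=O(\lambda(K))$. Part (b) shows that the exponent $d/w^2$ in Corollary 1(c) is also essentially optimal.

## 7 Discussion and conclusion

### 7.1 Special cases

*Corridors that can only be kept with some probability.* Suppose that some policy fulfills the aspiration and keeps the corridor with a given probability $\rho$ or more. After each transition, insert a decision either to count its increment $v$ or to give up. Giving up leads to a copy of the environment with $v=0$ and unchanged Deltas. Add to $\mathcal X$ the constraint that giving up has probability at most $1-\rho$.

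This instance is feasible, since the assumed policy can give up just before leaving the corridor. Theorem 1 then yields exact fulfillment, and the stated widening with probability at least $\rho-\delta$.

*Arbitrary utilities of the Total.* Proposition 1 also gives an approximation scheme that is quasi-polynomial for fixed $R/\epsilon$. Here we use the zero schedule.

**Corollary 2.** *Let $U:\mathbb R^d\to[0,1]$ be efficiently computable and 1-Lipschitz in $\ell_\infty$, and let $\epsilon\in(0,1)$. Suppose that some policy of radius $R$ fulfills the aspiration. With probability at least $1-\epsilon$, one can find a policy that fulfills it exactly and has $\mathbb E\,U(\tau)$ at most $\epsilon$ below that of any such policy. The time is polynomial in the input size and*
$$(d+1)^{R^2\epsilon^{-2}\log(2d)+\log(n/\epsilon)}.$$

*Proof.* Put $\sigma=\epsilon/(4\sqrt{2\ln2d})$, so that $\mathbb E\|\sigma Z\|_\infty\le\epsilon/4$. Apply Proposition 1 in the coordinates $z/\sigma$, with $r=R/\sigma$, $\delta=\epsilon/2$ and $k=\lceil9r^2+2\ln(1/\zeta)\rceil$. Use the loss $1-U(\sigma y)$ at terminal pairs and 0 elsewhere. Removing the blur costs at most $\epsilon/4$ on each side, whether or not it is independent of the episode. ∎

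### 7.2 Relationship to vector balancing

In vector balancing, each step offers a vector and its negative, so a correction is always available. A general environment offers no such symmetry. Chance may create a deviation that can only be undone much later, along a route that must be chosen in advance.

In Theorem 1, the existence of one good policy takes the place of symmetry. The algorithm never finds that policy, and Theorem 2 shows that doing so is hard. Its only role is to make the linear program (7) feasible with a small objective value.

### 7.3 Invariance and remaining questions

The quantity $\lambda(K)$ is invariant under invertible linear changes of the evaluation metrics. So is the guarantee of Theorem 1, when $L$ is transformed along with $K$. In particular, the bounds for the box hold for any side lengths and any choice of units.

The schedule must be supplied by the user. The corridor guarantee has a failure probability $\delta$, at a cost polynomial in $1/\delta$. The degree of the running time in Corollary 1 grows like $1/\eta$, and we make no claim of practical efficiency. It remains open whether the factor $d^\eta$ can be made polylogarithmic in polynomial time.

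## References

1. Abbasi-Yadkori, Y., Bartlett, P.L., Malek, A.: Linear programming for large-scale Markov decision problems. ICML (2014)
2. Alweiss, R., Liu, Y.P., Sawhney, M.: Discrepancy minimization via a self-balancing walk. STOC (2021)
3. Bamas, É., Li, S., Rohwedder, L.: Randomized rounding over dynamic programs. STOC (2026)
4. Banaszczyk, W.: Balancing vectors and convex bodies. Studia Mathematica 106 (1993)
5. Carlson, C., Makarychev, Y., Mosenzon, R.: Hardness of approximation for shortest path with vector costs. SODA (2026)
6. Charikar, M., Newman, A., Nikolov, A.: Tight hardness results for minimizing discrepancy. SODA (2011)
7. Dadush, D., Nikolov, A., Talwar, K., Tomczak-Jaegermann, N.: Balancing vectors in any norm. FOCS (2018)
8. Derman, C., Strauch, R.E.: A note on memoryless rules for controlling sequential control processes. Annals of Mathematical Statistics 37 (1966)
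9. Dima, S., Fischer, S., Heitzig, J., Oliver, J.: Non-maximizing policies that fulfill multi-criterion aspirations in expectation. arXiv:2408.04385 (2024)
10. Dinur, I.: The PCP theorem by gap amplification. Journal of the ACM 54 (2007)
11. Dughmi, S., Hartline, J.D., Kleinberg, R., Niazadeh, R.: Bernoulli factories and black-box reductions in mechanism design. STOC (2017)
12. Huber, M.: Nearly optimal Bernoulli factories for linear functions. Combinatorics, Probability and Computing 25 (2016)
13. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63 (2001)
14. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
15. Li, S., Xu, C., Zhang, R.: Polylogarithmic approximations for robust s-t path. ICALP (2024)
16. Liu, Y.P., Sah, A., Sawhney, M.: A Gaussian fixed point random walk. ITCS (2022)
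17. Makarychev, Y., Ovsiankin, M., Tani, E.: Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree. ICALP (2024)
18. McMahan, J.: Polynomial-time approximability of constrained reinforcement learning. ICML (2025)
19. McMahan, J., Zhu, X.: Anytime-constrained reinforcement learning. AISTATS (2024)
20. Peng, N., Tian, M., Fain, B.: Multi-objective reinforcement learning with nonlinear preferences: provable approximation for maximizing expected scalarized return. AAMAS (2025)
21. Wu, Y., Yang, P.: Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics 48 (2020)
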